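# The Price of an Unknown Topology in the Discrete-Time Synchronization of Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the smallest worst-case synchronization transient grows with the number $N$ of agents when their undirected signed graph is unknown. The agents are scalar, evolve in discrete time, are all measured and actuated, and are subject to disturbances with a known bound. Suppose that the Laplacian spectrum lies in a known compact set, and let $\gamma$ be the step size times the logarithmic capacity of this set. If $\gamma<1$, a local linear protocol gives a transient bounded independently of $N$. If $\gamma>1$, the optimal transient over all deterministic controllers is $\gamma^{N+o(N)}$, and this rate is attained by a centralized adaptive protocol that also identifies the graph. For cooperative graphs with spectrum in a known interval starting at zero and $\gamma>1$, it is only $\exp(N^{1/2+o(1)})$. For signed weights of magnitude at most one and a fixed step size, it is $N^{N/2+o(N)}$. Finally, for identical linear agents of any order with only spectral information, a deterministic controller can halve the disagreement in a time independent of $N$ only if a local, non-adaptive linear protocol can.

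## I. INTRODUCTION

Networks of interacting agents, such as robot teams or groups of individuals exchanging opinions, must often be controlled without knowing who interacts with whom. A controller can then be robust to every admissible topology, or it can learn the topology as it acts. Learning is useful only if the states remain of reasonable size in the meantime.

Topologies can be reconstructed from free responses [3] or by adaptive control [4]. The adaptive approach was combined with synchronization in [5]. Sekercioglu *et al.* [1] extended it to networks with antagonistic interactions, modeled by the *repelling* signed Laplacian $L$ [6], and directed signed graphs were treated in [2]. These designs are in continuous time, where a sufficiently large gain dominates the unknown coupling. In [1], it suffices to exceed $-\lambda_{\min}(L)$, or $N$ if the weights are normalized. Discrete-time dynamics are listed there as an open direction.

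In discrete time a large gain is itself destabilizing, so the controller may have to learn before it can synchronize. Unknown fully actuated systems can be stabilized by cancellation based on past data [7], and unknown networked systems were studied in [8]. Closest to our work, Chen and Hazan [9] showed that controlling an unknown linear system can cost an amount exponential in its dimension. Their bounds do not give the base of the exponential or the uncertainty level at which it appears.

We determine both for signed networks. Let $h$ be the step size, $K$ a known compact set containing the spectrum of $L$, and $\gamma=h\operatorname{cap}(K)$. For scalar agents that are all measured and actuated, the optimal worst-case transient over deterministic controllers is as follows, with $h$ and $K$ fixed.

| Prior information | Optimal transient |
|---|---|
| signed, spectrum in $K$, $\gamma<1$ | bounded in $N$ |
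| signed, spectrum in $K$, $\gamma>1$ | $\gamma^{N+o(N)}$ |
| cooperative, spectrum in $K=[0,\bar\lambda]$, $\gamma>1$ | $\exp(N^{1/2+o(1)})$ |
| signed, weights in $[-1,1]$ | $N^{N/2+o(N)}$ |

Thus, under the same spectral bound, antagonism raises the logarithm of the price from about $\sqrt N$ to order $N$. When $K$ is an interval and $\gamma>1$, exponential transients occur on nearly all admissible networks, even for randomized controllers. We also show that, for identical linear agents with only spectral information, identification does not enlarge the class of signed networks that a deterministic controller can synchronize at a size-independent speed.

Several tools are borrowed. Chebyshev gains are well known in consensus [10]. Choosing the eigenvectors in response to the algorithm is the resisting-oracle method of [11], and exposing a rotation-invariant matrix one query at a time appears in [12]. The determinant identity for least squares and the projection law with a dead zone are classical [13], [14].

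*Notation:* $|\cdot|$ is the Euclidean or spectral norm, $|\cdot|_1$ the $\ell_1$ norm, and $|\cdot|_F$ the Frobenius norm. The vectors $e_j$ form the standard basis, $\mathbf 1$ is the vector of ones, and $\Pi:=I-\mathbf 1\mathbf 1^\top/N$. We take $N\ge4$ and write $n:=N-1$ and $\bar M:=N(N-1)/2$. The volume of the unit ball of $\mathbb R^j$ is $\omega_j$. A signed graph has real weights $a_{ij}=a_{ji}$, and is *cooperative* if they are all nonnegative. Connectivity is not assumed.

## II. PRELIMINARIES ON CAPACITY AND APPROXIMATION

We first recall the facts on which our bounds rest.

**Definition 1** ([15, Sec. 5.5]). For a compact set $K\subset\mathbb R$, let $t_k(K)$ be the least value of $\max_K|p|$ over monic polynomials $p$ of degree $k$. The *logarithmic capacity* of $K$ is
$$\operatorname{cap}(K):=\lim_{k\to\infty}t_k(K)^{1/k}=\inf_{k\ge1}t_k(K)^{1/k}.$$

An interval has capacity one quarter of its length, and $\operatorname{cap}(1-hK)=h\operatorname{cap}(K)$ for $h>0$.

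**Lemma 1.** For each $\rho>\operatorname{cap}(K)$, there are a periodic real sequence $(\zeta_k)$ and $G\ge1$ such that $\prod_{j=s}^{k-1}|\xi-\zeta_j|\le G\rho^{k-s}$ for all $\xi\in K$ and $k\ge s$.

*Proof.* Take a monic polynomial of some degree $T\ge1$ that is bounded by $\rho^T$ on $K$. Replacing its zeros by their real parts preserves the bound. Repeat these zeros periodically. Each product then consists of full periods and fewer than $T$ other factors. ∎

**Lemma 2** (Fekete points). Let $\mathcal F$ be a $D$-dimensional space of continuous real functions on a compact set $K$. There are distinct $\xi_1,\dots,\xi_D\in K$ such that every matrix function $\Phi$ with entries in $\mathcal F$ satisfies $\max_K|\Phi|\le\sum_j|\Phi(\xi_j)|$.

*Proof.* For a basis $(\varphi_i)$, choose the points to maximize $|\det[\varphi_i(\xi_j)]|$. By Cramer's rule, the associated Lagrange functions are bounded by one on $K$. ∎

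**Lemma 3** (Kashin, Garnaev and Gluskin; see [16, Ch. 10]). There is an absolute constant $C_0$ such that, for $1\le m<N$, some subspace of $\mathbb R^N$ of codimension $m$ satisfies $|w|\le C_0\sqrt{\log(eN)/m}\,|w|_1$ for all its elements $w$.

## III. MODEL AND PROBLEM FORMULATION

Consider the discrete-time counterpart of the model of [1],
$$x_i^+=x_i+h\Big(f_i(x_i)-\sum_{j=1}^Na_{ij}(x_i-x_j)+u_i\Big)+d_i, \tag{1}$$
where $x_i\in\mathbb R$, the step $h>0$ and the functions $f_i$ are known, the weights are *unknown*, and $d_i$ is a disturbance. The repelling Laplacian has entries $L_{ij}=-a_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\ne i}a_{ij}$.

From now on, subscripts on vectors denote time. With $F(x):=[f_1(x_1)\ \cdots\ f_N(x_N)]^\top$ and the new input $v:=h(F(x)+u)$, system (1) becomes
$$x_{k+1}=Sx_k+v_k+d_k,\qquad S:=I-hL. \tag{2}$$

Every symmetric matrix that annihilates $\mathbf 1$ is a signed Laplacian. Hence signed Laplacians, unlike cooperative ones, are closed under all rotations that fix $\mathbf 1$.

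A *controller* is any sequence of Borel maps $(x_0,\dots,x_k)\mapsto v_k$. It may be centralized, nonlinear and time-varying, and may inject any excitation. It is deterministic unless stated otherwise.

**Assumption 1.** $|x_0|\le1$ and $|d_k|\le1$ for all $k$.

Any other known common bound reduces to this one by scaling.

**Definition 2.** The *price* of a class $\mathcal C$ of Laplacians is
$$\Gamma(\mathcal C):=\inf_{\text{controllers}}\ \sup_{L\in\mathcal C}\ \sup_{x_0,d}\ \sup_{k\ge0}|\Pi x_k|,$$
where $x_0$ and $d$ satisfy Assumption 1.

A known topology has price one, attained by $v_k=-Sx_k$. All our lower bounds hold with $d\equiv0$, and all our upper bounds hold for the full norm $|x_k|$.

Fix a compact set $K\subset\mathbb R$ containing $0$, and let
$$\gamma:=h\operatorname{cap}(K).$$
We denote by $\mathcal L_N(K)$ the signed Laplacians with spectrum in $K$, by $\mathcal L_N^+(K)$ the cooperative ones among them, and by $\mathcal W_N$ the signed Laplacians with all $|a_{ij}|\le1$. The problem is to find the prices of these classes.

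## IV. MAIN RESULTS

We first locate the threshold (Proposition 1) and design a matching adaptive protocol (Proposition 2), which together give Theorem 1. Next, we treat typical networks (Proposition 3), normalized weights (Proposition 4) and cooperative networks (Proposition 5). Finally, we consider general linear agents (Proposition 6).

**Proposition 1.**

(i) If $\gamma<1$, then $\sup_N\Gamma(\mathcal L_N(K))<\infty$. A local periodic protocol $v_k=-\zeta_kx_k$ gives such a bound and makes (2) exponentially stable.

(ii) For every $\gamma$, we have $\Gamma(\mathcal L_N(K))\ge\gamma^{N-2}/(N-1)$.

*Proof.* (i) Apply Lemma 1 to $1-hK$ with $\gamma<\rho<1$. Since $S$ is symmetric,
$$\Big|\prod_{j=s}^{k-1}(S-\zeta_jI)\Big|\le G\rho^{k-s}. \tag{3}$$
Therefore $|x_k|\le G\rho^k|x_0|+G\sup_j|d_j|/(1-\rho)$.

(ii) We may assume $\gamma>0$, so that $K$ is infinite. Apply Lemma 2 to the polynomials of degree less than $n$ on $1-hK$, and let $\mu$ be the uniform probability measure on the resulting points $\xi_1,\dots,\xi_n$.

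In the basis of orthonormal polynomials of $\mu$, multiplication by $\xi$ is a symmetric tridiagonal matrix with eigenvalues $\xi_j$. Denote its diagonal entries by $\alpha_0,\dots,\alpha_{n-1}$ and its off-diagonal entries by $b_1,\dots,b_{n-1}>0$. The monic orthogonal polynomial $p$ of degree $n-1$ has $L^2(\mu)$ norm $b_1\cdots b_{n-1}$. Thus
$$\gamma^{n-1}\le\max_{1-hK}|p|\le\sum_j|p(\xi_j)|\le n\,b_1\cdots b_{n-1}. \tag{4}$$

Any orthonormal basis $q_0,\dots,q_{n-1}$ of $\mathbf 1^\perp$ defines a network in $\mathcal L_N(K)$ through
$$S\mathbf 1=\mathbf 1,\qquad Sq_j=b_jq_{j-1}+\alpha_jq_j+b_{j+1}q_{j+1},$$
where $b_0=b_n=0$. Given a controller, we choose this basis inductively. Take $d\equiv0$ and any unit vector $x_0=q_0\perp\mathbf 1$.

Let $k\le n-2$. Suppose that $x_0,\dots,x_k$ are determined by $q_0,\dots,q_k$ and lie in $\operatorname{span}(\mathbf 1,q_0,\dots,q_k)$. Then $v_k$ is determined too. Let $v^\perp$ be its component orthogonal to this span. Put $q_{k+1}:=v^\perp/|v^\perp|$, or take any unit vector orthogonal to the span if $v^\perp=0$. The induction hypothesis then holds at time $k+1$, and
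$$q_{k+1}^\top x_{k+1}=b_{k+1}\,q_k^\top x_k+|v^\perp|.$$
Hence $|\Pi x_{n-1}|\ge b_1\cdots b_{n-1}$, and (4) concludes the proof. ∎

To match this bound, we let the state grow at a rate close to $\gamma$ while the controller collects data. Without disturbances, $N$ independent states determine $S$. With disturbances, an ill-conditioned set of states does not, and directions may have to be learned again at larger amplitudes. The next lemma limits this to $\sqrt N$ extra steps.

**Lemma 4.** Let $0<\delta\le1$ and $\theta\ge(2/\delta)^{\sqrt N+1}$. Let $\chi_1,\dots,\chi_J\in\mathbb R^N$ and $V_j:=I+\sum_{i\le j}\chi_i\chi_i^\top$. If $|\chi_j|\ge\theta$ and $\chi_j^\top V_{j-1}^{-1}\chi_j\ge\delta^2|\chi_j|^2$ for every $j$, then $J\le N+\sqrt N$.

*Proof.* Suppose $J>N$, and sort the norms as $m_1\ge\dots\ge m_J\ge\theta$. On the one hand,
$$\det V_J=\prod_j\big(1+\chi_j^\top V_{j-1}^{-1}\chi_j\big)\ge\delta^{2J}\prod_{j\le J}m_j^2.$$
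On the other hand, $\det V_J$ is the sum of the $2^J$ principal minors of the Gram matrix of the $\chi_j$, including the empty one. Minors of order greater than $N$ vanish. By Hadamard's inequality, the others are at most $\prod_{j\le N}m_j^2$.

It follows that $\theta^{J-N}\le(2/\delta)^J$. Thus $(J-N)(\sqrt N+1)\le J$, which is the claim. ∎

We now define the protocol. Fix $\rho>\max\{1,\gamma\}$, take $\zeta_k$ and $G$ satisfying (3), and let $R:=\max_{\lambda\in K}|1-h\lambda|\ge1$. Set
$$\delta:=\frac1{4G(R+\sqrt{2N})},\qquad \theta:=\max\Big\{\Big(\frac2\delta\Big)^{\sqrt N+1},\frac1{\rho-1}\Big\},\qquad M:=4R\theta\sqrt N.$$
The controller stores two matrices $X$ and $Y$, initially empty, and uses $V:=I+XX^\top$. At time $k$, it applies the first applicable rule.

- **Probe.** If $|x_k|\le\theta$, set $v_k=Me_j$, where this is the $j$-th probe.
- **Cancel.** If $x_k^\top V^{-1}x_k\le\delta^2|x_k|^2$, set $v_k=-YX^\top V^{-1}x_k$.
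- **Learn.** Otherwise, set $v_k=-\zeta_kx_k$. Then append $x_k$ to $X$ and $x_{k+1}-v_k$ to $Y$.

If the $j$-th probe occurs at time $k$, record $x_{k+1}$ and $x_{k+2}-v_{k+1}$ as the $j$-th columns of two further matrices $\bar X$ and $\bar Y$. Once both have $N$ columns, set
$$\hat S:=\bar Y\bar X^{-1},\qquad\hat L:=(I-\hat S)/h,$$
and apply $v_k=-\hat Sx_k$ from then on.

**Proposition 2.** Under Assumption 1, for every $L\in\mathcal L_N(K)$ this protocol guarantees
$$\sup_k|x_k|\le4GM\rho^{N+\sqrt N}=\rho^Ne^{O(\sqrt N\log N)}, \tag{5}$$
where the implied constant depends only on $h$, $K$ and $\rho$. The estimate $\hat L$ is obtained in finite time, and
$$|\hat L-L|\le\frac{\sup_k|d_k|}{h\theta},\qquad\limsup_k|x_k|\le2\limsup_k|d_k|.$$
If $d\equiv0$, identification and synchronization are exact after finitely many steps.

*Proof.* By Lemma 4, there are at most $N+\sqrt N\le2N$ learning steps in total. We bound the effect of each rule.

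After a probe, $|x_{k+1}-Me_j|\le R\theta+1\le2R\theta$. Hence $\theta<|x_{k+1}|\le2M$.

For a cancellation step, write $Y=SX+\Delta$. The columns of $\Delta$ are disturbances, so $|\Delta|\le\sqrt{2N}$. We have
$$x_{k+1}=SV^{-1}x_k-\Delta X^\top V^{-1}x_k+d_k.$$
Since $|V^{-1}x_k|^2+|X^\top V^{-1}x_k|^2=x_k^\top V^{-1}x_k$ and $|x_k|>\theta\ge4G$,
$$|x_{k+1}|\le(R+\sqrt{2N})\,\delta|x_k|+1\le\frac{|x_k|}{2G}. \tag{6}$$

For a run of $j$ consecutive learning steps starting at time $s$, (3) gives
$$|x_{s+j}|\le G\rho^j\Big(|x_s|+\frac1{\rho-1}\Big)\le2G\rho^j|x_s|. \tag{7}$$

The first step is a probe. Between two probes, successive runs of learning steps are separated by cancellation steps. By (6), each such step offsets the factor $2G$ of the preceding run. Thus (5) holds up to the final switch. There are finitely many learning steps and each cancellation at least halves the state, so all $N$ probes occur.

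Finally, $|\bar X-MI|\le2R\theta\sqrt N=M/2$, so $|\bar X^{-1}|\le2/M$. Therefore
$$|\hat S-S|\le\frac{2\sqrt N}{M}\sup_k|d_k|\le\frac{\sup_k|d_k|}\theta\le\frac12.$$
After the switch, $x_{k+1}=(S-\hat S)x_k+d_k$. This preserves (5) and gives the remaining claims. ∎

Since $\Gamma\ge1$, letting $\rho$ decrease to $\max\{1,\gamma\}$ and using Proposition 1 proves our main result.

**Theorem 1.** For every $h>0$ and every compact $K\subset\mathbb R$ containing $0$,
$$\boxed{\ \lim_{N\to\infty}\Gamma(\mathcal L_N(K))^{1/N}=\max\{1,\ h\operatorname{cap}(K)\}.\ }$$

The network in Proposition 1 was tailored to the controller. We next show that large transients are also typical.

Identify $L$ with the $n\times n$ matrix of $S$ on $\mathbf 1^\perp$, in an orthonormal basis. The measure $dS=\prod_{i\le j}dS_{ij}$ does not depend on the basis, and is proportional to Lebesgue measure on the weights. Put $\Omega:=\prod_{j=1}^n\omega_j$.

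**Lemma 5.** Fix a controller, a unit vector $x_0\perp\mathbf 1$, and $d\equiv0$. Let $r_k$ be the distance from $x_k$ to $\operatorname{span}(\mathbf 1,x_0,\dots,x_{k-1})$, so that $r_0=1$ and $r_k\le|\Pi x_k|$. For $R\ge1$ and exponents $0\le s_k\le n-k-1$,
$$\int_{|S|\le R}\ \prod_{k=1}^{n-1}\Big(\frac{r_k}{r_{k-1}}\Big)^{-s_k}dS\le n^{2n}\,\Omega\,R^{\bar M-\sum_ks_k}. \tag{8}$$

*Proof.* Let $q_0,q_1,\dots$ be obtained by Gram–Schmidt from $\Pi x_0,\Pi x_1,\dots$. We expose $Sq_0,Sq_1,\dots$ in turn.

Once $Sq_0,\dots,Sq_{k-2}$ are fixed, so are $x_0,\dots,x_{k-1}$, $q_{k-1}$ and $v_{k-1}$. The remaining variable is the compression of $S$ to the orthogonal complement of $\mathbf 1,q_0,\dots,q_{k-2}$. By orthogonal invariance, its measure is the product of the Lebesgue measures of three parts:

- the scalar $q_{k-1}^\top Sq_{k-1}$;
- the component $y_k\in\mathbb R^{n-k}$ of $Sq_{k-1}$ orthogonal to $q_0,\dots,q_{k-1}$;
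- the next compression.

By (2), $r_k=r_{k-1}|y_k+c_k|$, where $c_k$ is already fixed. In particular, $r_k>0$ almost everywhere.

The integral of a radially decreasing function over a ball of given radius is largest when the ball is centered. With $j=n-k$, this gives, uniformly in $c_k$,
$$\int_{|y|\le R}|y+c_k|^{-s_k}dy\le\frac{j\,\omega_j}{j-s_k}R^{j-s_k}\le n\,\omega_jR^{j-s_k}.$$
Each of the $n$ scalar entries contributes at most $2R$. Integrating from the last variable to the first bounds the left side of (8) by $(2n)^n(\Omega/\omega_n)R^{\bar M-\sum s_k}$. An inscribed cube gives $\omega_n\ge(2/\sqrt n)^n$, and (8) follows. ∎

We use two classical facts. First, the symmetric $n\times n$ matrices with spectrum in an interval $\mathcal I$ have volume [17, Sec. 3.2]
$$2^{-n}\,\Omega\int_{\mathcal I^n}\prod_{i<j}|\xi_i-\xi_j|\,d\xi.$$
Second, by the Korkin–Zolotarev theorem [18], a monic polynomial of degree $j-1$ has $L^1$ norm at least $4\gamma^j$ on an interval of length $4\gamma$.

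**Proposition 3.** Let $K$ be an interval with $\gamma>1$, let $R=\max_K|1-h\lambda|$, and draw $L$ uniformly from $\mathcal L_N(K)$. For every controller, possibly randomized, every fixed unit vector $x_0\perp\mathbf 1$, and $d\equiv0$,
$$\max_{k<N}|\Pi x_k|>\frac{\gamma^{N/2}}{2N^2R^2}$$
with probability at least $1-2^{1-N}$.

*Proof.* Conditioning on the random choices of the controller, we may assume that it is deterministic. Integrating one eigenvalue at a time, the two facts above give $\operatorname{vol}\mathcal L_N(K)\ge\Omega\gamma^{\bar M}=\Omega\gamma^{nN/2}$.

Take $s_k=n-k-1$ in (8). The integrand is then $(r_1\cdots r_{n-2})^{-1}$, and $\bar M-\sum s_k=2n-1$. On the event $\max_{k<N}|\Pi x_k|\le\eta$, we have $\eta\ge1$ and the integrand is at least $\eta^{-n}$. This event therefore has probability at most $(\eta N^2R^2\gamma^{-N/2})^n$. Substituting the stated value of $\eta$ concludes the proof. ∎

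So far, the controller was given spectral information. To replace it by information on the weights, we use the projection law
$$v_k=-\bar Sx_k,\qquad \bar S\leftarrow\bar S+\frac{x_{k+1}x_k^\top}{|x_k|^2}\quad\text{if }|x_{k+1}|\ge4, \tag{9}$$
initialized by a short experiment.

**Lemma 6.** Suppose that every row of $S$ has $\ell_1$ norm at most a known $R\ge1$. Let $1\le m<N$ and $Q:=8R^2\sqrt m$.

(i) There are inputs $v_0,\dots,v_m$ that keep $|x_k|\le Q^{m+1}$ for $k\le m+1$ and yield an estimate with
$$|\bar S-S|_F^2\le\phi:=C_1R^2N\log(eN)/m,$$
where $C_1$ is an absolute constant.

(ii) If (9) is subsequently used at any set of times, then the ratios $\sigma_k:=|x_{k+1}|/|x_k|$ at its update times satisfy $\sum\sigma_k^2\le2\phi$.

*Proof.* (i) Let the columns $z_1,\dots,z_m$ of $Z$ be an orthonormal basis of the orthogonal complement of the subspace in Lemma 3. Apply $v_{k-1}=Q^kz_k$ for $1\le k\le m$, and $v_m=0$.

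By symmetry, $|S|\le R$. Induction gives $|x_k-Q^kz_k|\le3RQ^{k-1}$ and $|x_k|\le2Q^k$ for $1\le k\le m$, and then $|x_{m+1}|\le Q^{m+1}$. Consequently,
$$|Sz_k-Q^{-k}(x_{k+1}-v_k)|\le4R^2/Q=\frac1{2\sqrt m},\qquad 1\le k\le m.$$
Let $\bar S$ be the matrix of least Frobenius norm satisfying these inequalities and the row bounds. Then $E:=\bar S-S$ satisfies $|EZ|_F\le1$.

Put $\kappa:=C_0\sqrt{\log(eN)/m}$. Applying Lemma 3 to $w-ZZ^\top w$ gives, for every $w$,
$$|w|\le\kappa|w|_1+(1+\kappa\sqrt N)|Z^\top w|.$$
Using this on the rows of $E$ yields $|E|_F\le(2R+1)\kappa\sqrt N+1$, as required.

(ii) Under (9), $x_{k+1}=-Ex_k+d_k$. At an update time, $x_k\ne0$, and $|E|_F^2$ changes by
$$\frac{2x_{k+1}^\top d_k-|x_{k+1}|^2}{|x_k|^2}\le-\frac{\sigma_k^2}2.$$
Summing over the updates proves the claim. ∎

We can now treat the normalized class considered in [1].

**Proposition 4.** For fixed $h>0$,
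$$\Gamma(\mathcal W_N)=N^{N/2+o(N)}.$$

*Proof.* *Upper bound.* Apply Lemma 6(i) with $R=1+2hN$ and $m=\lceil N/\log N\rceil$. Then $Q^{m+1}=e^{O(N)}$ and $\phi=O(N^2\log^2N)$. Continue with the protocol of Proposition 2, using this $R$, $G=1$ and $\theta=(2/\delta)^{\sqrt N+1}$. In the learning steps, use (9) in place of $v_k=-\zeta_kx_k$.

Lemma 4, inequality (6), and the analysis of the probes and of the final switch are unchanged. In particular, there are at most $J:=N+\sqrt N$ learning steps.

Consider a time, up to the final switch, at which the state exceeds $\theta$. Go back to the last probe, or to the start of the protocol. Every learning step in between is an update time of (9), since $\theta\ge4$. By Lemma 6(ii) and the arithmetic–geometric mean inequality, the product of their ratios $\sigma_k$ is at most $(1+2\phi/J)^{J/2}$. Therefore
$$\sup_k|x_k|\le\max\{Q^{m+1},2M\}\,(1+2\phi/J)^{J/2}\le N^{N/2}e^{O(N\log\log N)}.$$

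*Lower bound.* Draw the weights independently and uniformly from $[-1,1]$. Since $|L|_F^2\ge2\sum_{i<j}a_{ij}^2$, and Frobenius volume equals $2^{n(n-1)/4}dS$, we have $\operatorname{vol}\mathcal W_N\ge(2h)^{\bar M}$. Moreover, $\omega_j\le(2\pi e/j)^{j/2}$, and $\sum_{j\le n}j\log j\ge\bar M\log(N/2)$ by convexity. Hence
$$\operatorname{vol}\mathcal W_N\ge\Omega g^{\bar M},\qquad g:=h\sqrt N/3.$$

For symmetric $N\times N$ matrices $B_l$ and independent random signs $\epsilon_l$, it is known [19] that
$$\mathbb P\Big(\Big|\sum_l\epsilon_lB_l\Big|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2|\sum_lB_l^2|}\Big).$$
Apply this to $L=\sum_{i<j}a_{ij}(e_i-e_j)(e_i-e_j)^\top$, conditionally on the magnitudes of the weights. Here $|\sum B_l^2|\le2N$. Thus $|S|\le R':=1+h\sqrt{8N\log N}$ with probability at least $1-2/N$.

Fix $0<\varepsilon<1/2$, and set $a:=\lceil\varepsilon N\rceil$ and $T:=n-1-a$. In (8), use the radius $R'$, with $s_k=a$ for $k\le T$ and $s_k=0$ otherwise. The integrand is $r_T^{-a}$, so Markov's inequality gives
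$$\mathbb P\big(|S|\le R',\ r_T\le(R')^{T-\varepsilon N}\big)\le n^{2n}(R'/g)^{\bar M}(R')^{-\varepsilon^2N^2}.$$
The right side tends to zero, because $R'/g=O(\sqrt{\log N})$ and $\log R'\sim\frac12\log N$. Hence every controller has $|\Pi x_T|\ge(R')^{(1-2\varepsilon)N-3}$ with probability tending to one, uniformly in the controller. As $\varepsilon$ is arbitrary, the result follows. ∎

We next isolate the effect of antagonism. In a cooperative network, a bound on the spectrum also bounds the $\ell_1$ norms of the rows, and this makes learning much cheaper.

**Proposition 5.** Let $K=[0,\bar\lambda]$ and $\gamma=h\bar\lambda/4>1$. There are $c,C>0$, depending only on $\gamma$, such that for all sufficiently large $N$,
$$e^{c\sqrt N}\le\Gamma(\mathcal L_N^+(K))\le e^{C\sqrt N\log N}.$$

*Proof.* *Upper bound.* Since $0\le hL_{ii}\le4\gamma$, the rows of $S$ have $\ell_1$ norm at most $R=1+8\gamma$. Apply Lemma 6 with $m=\lceil\sqrt N\rceil$, and then use (9) at all times.

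Given a later time, go back to the last time at which the state had norm below $4$, or to time $m+1$. All steps in between are updates. Since $\sigma\le e^{\sigma^2/2}$, we obtain
$$\sup_k|x_k|\le Q^{m+1}e^\phi=e^{O(\sqrt N\log N)}.$$

*Lower bound.* Choose an integer $s\ge2$ with $\gamma':=\gamma(1-1/s)>1$. Put $m+1:=\lfloor\sqrt{N/s}\rfloor$ and $\ell:=s(m+1)$. Select disjoint layers $\mathcal V_0,\dots,\mathcal V_m$ of $\ell$ nodes each.

Let $w_k$ be a vector supported on $\mathcal V_k$, with entries in $[-1,1]$ and zero sum. For signs $\epsilon_k$, define
$$ha_{ij}:=\frac\gamma\ell\big(1+\epsilon_kw_k(i)\,w_{k-1}(j)\big)\ge0,\qquad i\in\mathcal V_k,\ j\in\mathcal V_{k-1},$$
with no other edges. The weighted degrees do not depend on $w_k$ or $\epsilon_k$, and are at most $2\gamma/h$. Hence $L\in\mathcal L_N^+(K)$ by Gershgorin's theorem. For a fixed matrix $S_0$, we have
$$S=S_0+\frac\gamma\ell\sum_{k=1}^m\epsilon_k\big(w_kw_{k-1}^\top+w_{k-1}w_k^\top\big). \tag{10}$$

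Given a controller, take $d\equiv0$ and choose the vectors in order, subject to
$$w_k\perp\mathbf 1,x_0,\dots,x_{k-1}.$$
After choosing $w_0$, set $x_0:=w_0/|w_0|$. The construction is consistent because the $k$-th term of (10) annihilates $x_0,\dots,x_{k-2}$, and so does not affect $x_0,\dots,x_{k-1}$.

There are at most $m+1$ linear constraints on $w_k$. Take a vertex of the corresponding section of the cube $[-1,1]^\ell$. At least $\ell-m-1$ of its entries equal $\pm1$, so $|w_k|^2\ge\ell(1-1/s)$. Now
$$w_k^\top x_k=c_k+\epsilon_k\frac\gamma\ell|w_k|^2\,w_{k-1}^\top x_{k-1},$$
where $c_k$ does not depend on $\epsilon_k$. One choice of sign gives $|w_k^\top x_k|\ge\gamma'|w_{k-1}^\top x_{k-1}|$. Consequently,
$$|\Pi x_m|\ge(\gamma')^m|w_0|/\sqrt\ell\ge(\gamma')^m/2.\qquad∎$$

In Proposition 1, the protocol that works below the threshold identifies nothing. Our last result shows that this does not depend on the agents being scalar.

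Let the rows of $X_k\in\mathbb R^{N\times p}$ and $U_k\in\mathbb R^{N\times m}$ be the states and inputs of the agents. Suppose that, for every eigenvector $q$ of $L$ with eigenvalue $\lambda$,
$$X_{k+1}^\top q=A(\lambda)X_k^\top q+B(\lambda)U_k^\top q, \tag{11}$$
where $A$ and $B$ are known continuous matrix functions on $K$. This covers identical, diffusively coupled linear agents, both in discrete time and under exact zero-order-hold sampling. Controllers have access to all current and past states.

A *local linear protocol* of period $T$ is a rule
$$U_k=\sum_{j\le k}X_jH_{kj}^\top,\qquad 0\le k<T,$$
restarted every $T$ steps. Under such a protocol, each agent uses only its own states and fixed gains. Let $\Phi_H(\lambda)$ be the transition matrix of (11) over one period, and define
$$\varrho:=\inf_{T\ge1}\ \inf_H\ \max_{\lambda\in K}|\Phi_H(\lambda)|^{1/T}.$$

Let $\mathcal F_T$ be the space of functions on $K$ spanned by products of at most $T$ entries of $A$ and $B$. Its dimension satisfies $D_T\le(T+1)^{p^2+pm}$.

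**Proposition 6.** Let $N\ge1+pD_T+mT$. For every controller, there are $L\in\mathcal L_N(K)$ and $X_0$ with $|X_0|_F=1$ such that
$$|\Pi X_T|_F\ge\frac{\varrho^T}{D_T\sqrt p}. \tag{12}$$
Consequently, the following statements are equivalent.

(a) There is a time $T$ such that, for every $N$, some controller achieves $|\Pi X_T|_F\le\frac12|\Pi X_0|_F$ for all $X_0$ and all $L\in\mathcal L_N(K)$.

(b) $\varrho<1$, so that a single local linear protocol exponentially stabilizes all these networks, for all $N$.

*Proof.* Write $D=D_T$, and let $\lambda_1,\dots,\lambda_D$ be the points given by Lemma 2 for $\mathcal F_T$. Choose orthonormal vectors $q_{i,l}\perp\mathbf 1$, for $i\le D$ and $l\le p$, and call their span $\mathcal M$. Define $Lq_{i,l}=\lambda_iq_{i,l}$ and $L=0$ on $\mathcal M^\perp$. Let the $l$-th column of $X_0$ be $\sum_iq_{i,l}/\sqrt{pD}$.

We rotate this network as the controller acts, maintaining the following property at time $k$. There is a subspace $\mathcal Z_k\perp\mathcal M$, containing $\mathbf 1$ and of dimension at most $1+mk$, such that for each $j<k$ the columns of $U_j$ lie in $\mathcal Z_k+\operatorname{range}[X_0\ \cdots\ X_j]$. Initially, $\mathcal Z_0=\operatorname{span}(\mathbf 1)$.

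Suppose that the property holds at $k<T$. The subspace $\mathcal M\oplus\mathcal Z_k$ is $L$-invariant, so by (11) it contains
$$\mathcal X:=\mathcal Z_k+\operatorname{range}[X_0\ \cdots\ X_k].$$
Let $\mathcal Y$ be the projection of $\operatorname{range}U_k$ onto $\mathcal X^\perp$. We have $\dim\mathcal Y\le m\le\dim(\mathcal M\oplus\mathcal Z_k)^\perp$. Hence some orthogonal matrix $O$ fixes $\mathcal X$ pointwise and satisfies $O^\top\mathcal Y\perp\mathcal M\oplus\mathcal Z_k$.

Replace $L$, $q_{i,l}$ and $\mathcal M$ by $OLO^\top$, $Oq_{i,l}$ and $O\mathcal M$. The matrix $O$ fixes $\mathbf 1$, $X_0,\dots,X_k$ and $U_0,\dots,U_{k-1}$. The new network therefore belongs to $\mathcal L_N(K)$, has the same history, and receives the same $U_k$. The property now holds with $\mathcal Z_{k+1}:=\mathcal Z_k+\mathcal Y$.

At time $T$, there are thus matrices $H_{kj}$ such that the columns of each $U_k-\sum_{j\le k}X_jH_{kj}^\top$ are orthogonal to $\mathcal M$. By (11), $X_T^\top q_{i,l}=\Phi_H(\lambda_i)e_l/\sqrt{pD}$. The entries of $\Phi_H$ belong to $\mathcal F_T$, so Lemma 2 gives
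$$|\Pi X_T|_F^2\ge\frac1{pD}\sum_i|\Phi_H(\lambda_i)|_F^2\ge\frac1{pD^2}\max_K|\Phi_H|^2\ge\frac{\varrho^{2T}}{pD^2}.$$
This proves (12).

If (a) holds, restart the controller every $T$ steps and apply (12) at time $jT$, with $N$ sufficiently large. This yields $\varrho^{jT}\le2^{-j}D_{jT}\sqrt p$. Since $D_{jT}$ grows polynomially in $j$, we obtain $\varrho\le2^{-1/T}<1$.

Conversely, a local linear protocol acts separately on each eigenvector of $L$. Repeating one with $\max_K|\Phi_H|<1$ for enough periods gives (a). ∎

If $A$ and $B$ are polynomial in $\lambda$, then $D_T=O(T)$. In that case, (12) shows that $\varrho>1$ forces a transient exponential in $N$.

## V. NUMERICAL EXAMPLE

We evaluate the bounds in closed form. Consider $N=12$ agents, as in the example of [1], and suppose that the controller knows only that the spectrum lies in $K=[-12,12]$. Then $\gamma=6h$.

A constant local gain stabilizes the whole class if and only if $h<1/12$. By Proposition 1, periodic gains extend this range to $h<1/6$. For $h>1/6$, the price grows exponentially as agents are added with $K$ fixed.

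In the proof of Proposition 1, we may here take $\alpha_j=1$ and $b_j=6h$, since this tridiagonal matrix has its spectrum in $1-hK$. For $h=1/2$, every controller therefore lets a unit initial disagreement grow to at least $3^{10}=59049$ on some admissible network.

Spectral gaps can help substantially. The set $[-12,-11]\cup\{0\}\cup[11,12]$ has the same extreme points but capacity $\sqrt{23}/2$. Its critical step size is $2/\sqrt{23}\approx0.417$.

## VI. CONCLUSIONS

For fully measured and actuated scalar agents in discrete time, the exponential price of an unknown undirected signed topology is set by the logarithmic capacity of the admissible spectrum. A centralized adaptive protocol attains the optimal exponential rate under bounded disturbances and also identifies the graph. Under the same spectral interval, cooperative networks have a subexponential price.

Several questions remain open. For randomized controllers and an interval $K$ with $\gamma>1$, we locate the base of the exponential only between $\sqrt\gamma$ and $\gamma$. The cooperative bounds differ by a factor $\log N$ in the exponent. It would also be useful to compute $\varrho$ for zero-order-hold sampling and to attain the optimal rate with a distributed protocol.
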